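# Sharp Trunk Dimensions for Reduced-Basis Operator Learning with Independently Varying Loads: Two Elliptic Benchmarks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy and online cost of an operator network with a fixed trunk are limited by the trunk dimension. The RB–DeepONet of Wang and Lin lets the load vary independently of the physical parameters, but its analysis leaves open how large the trunk must then be. We determine this dimension, with exact leading constants, for the operators of its first two benchmarks. The setting is uniform energy-norm accuracy $\varepsilon$, zero Dirichlet data, and the unit ball of the worst $r$-dimensional load space. For heat conduction with a disk inclusion, the optimal dimension is $3r+(1+o(1))\min\{\ell,\sqrt{2r\ell}\}$, where $\ell=\log(1/\varepsilon)/\log\rho$ and $\rho$ is a conformal modulus. The upper bound holds for every $r$, and the matching lower bound holds when $r/\log\ell\to\infty$. For diffusion–reaction with a Robin parameter, take $\varepsilon=r^{-\gamma}$ with $\gamma>0$ not an integer. As $r\to\infty$, the number of trunk functions per load tends to $g+\lfloor g^2/4\rfloor$, where $g=\lceil\gamma\rceil$. In these regimes, Greedy selection over all parameters and loads is optimal up to a constant factor.

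## 1. Introduction

Surrogates for parametric PDEs often represent all solutions in one low-dimensional space. POD–DeepONet [2] and RB–DeepONet [1] use such a space as the trunk and train a branch network to predict the coefficients. In Case II of [1], the load is encoded by finitely many modes whose amplitudes vary independently of the operator parameters. The convergence theory of [1] takes the trunk as given. Since no branch network can correct an inadequate trunk, the limit of the method is a Kolmogorov width.

Upper bounds for these widths are classical. They decay exponentially for one affine parameter [3], and at least like $\exp(-cn^{1/Q})$ for $Q$ parameters [4, 5]. With $r$ loads, expanding the inverse operator gives a trunk of dimension $O(r\log^Q(1/\varepsilon))$; a recent count of this product type is [6, Proposition 4.1]. Bachmayr and Cohen [5] obtain better single-load bounds for piecewise constant coefficients by separating interior and interface components. Li and Zhang [7] prove nearly sharp bounds over general holomorphic maps, with lower bounds from specially constructed maps.

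In iterative methods, compactness is known to accelerate convergence. For one right-hand side, Krylov methods converge superlinearly on compact perturbations of the identity [8], with bounds given by products of singular values [9]. For an inclusion, the relevant compact operator comes from Poincaré's variational problem [10]. Its eigenvalues decay exponentially for an analytic curve in the plane [11].

These results do not determine how the trunk dimension of a given PDE depends jointly on $r$ and $\varepsilon$. We know of no earlier matching bounds for the benchmarks of [1]. This paper makes four contributions, all for the worst load space of dimension $r$.

- **One-parameter problems.** Under a spectral assumption that covers the disk inclusion, we bound the width by the $r$-th root of a product of eigenvalue distances. A corresponding lower bound holds when the eigenvalues are separated (Theorem 3.1).
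- **Disk inclusion.** We replace the product bound $O(r\ell)$ by $3r+(1+o(1))\min\{\ell,\sqrt{2r\ell}\}$ and show that this is sharp when $r/\log\ell\to\infty$ (Theorem 4.1).
- **Diffusion–reaction.** At accuracy $r^{-\gamma}$ with $\gamma$ not an integer, the limiting cost per load is $1,3,5,8,11,\dots$ for $\lceil\gamma\rceil=1,2,3,4,5,\dots$. For fixed $r$, the dimension is asymptotic to $\frac r4\big(\log(1/\varepsilon)/\log\log(1/\varepsilon)\big)^2$ (Theorem 4.2).
- **Greedy trunks.** Where these bounds match, no trunk construction improves on Greedy selection over all parameters and loads by more than an asymptotic factor of $4$ or $8$, respectively (Corollary 4.1).

Section 2 defines the trunk dimension. Section 3 treats one-parameter problems, Section 4 treats the two benchmarks, and Section 5 states the limitations.

## 2. Problem Setting

### 2.1. Parametric PDEs and trunk dimension

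Let $V$ be a real separable Hilbert space. Let $a(\cdot,\cdot;\mathbf k)$, $\mathbf k\in\mathcal D$, be symmetric bilinear forms on $V$ that are uniformly bounded and coercive. The Dirichlet data are zero. Source, Neumann and Robin data form one load in $V'$, which we identify with its Riesz representer $q\in V$. The solution $S(\mathbf k)q$ satisfies
$$a(S(\mathbf k)q,v;\mathbf k)=(q,v)\qquad\forall v\in V.$$

**Definition 2.1.** For a load space $F\subset V$ and a trunk space $W\subset V$, let
$$\operatorname{err}(F,W):=\sup_{\mathbf k\in\mathcal D}\ \sup_{q\in F,\ \|q\|\le1}\operatorname{dist}(S(\mathbf k)q,W).$$
The worst-case width and the optimal trunk dimension are
$$d_n(r):=\sup_{\dim F=r}\ \inf_{\dim W\le n}\operatorname{err}(F,W),\qquad N(\varepsilon,r):=\min\{n:\ d_n(r)\le\varepsilon\}.$$

**Remark 2.1.** The source modes of [1] are an orthonormal basis of such a space $F$. Every prediction lies in $W$, so lower bounds on $d_n(r)$ apply to every branch network and training method. Passing to an equivalent norm on $V$ changes $d_n(r)$ by a bounded factor.

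### 2.2. Two elementary estimates

The positive constants $c,C$ depend only on the problem and may change between occurrences.

Suppose that $F$ is spanned by orthogonal vectors $q_1,\dots,q_r$ of norm at most $B$. Then, for every $v\perp W$ and $\mathbf k\in\mathcal D$,
$$\Big(\sum_{s=1}^r(v,S(\mathbf k)q_s)^2\Big)^{1/2}\le B\,\|v\|\operatorname{err}(F,W).\tag{2.1}$$

For a polynomial $P$ of degree at most $m$ in one or two variables, let $|P|$ be the Euclidean norm of its coefficients. On a fixed interval or rectangle, expansion in Legendre polynomials gives
$$|P|\le C^{m+1}\|P\|_{L^2}.\tag{2.2}$$

## 3. Width analysis of one-parameter problems

**Assumption 3.1.** The solution operator is $S(\tau)=(X+\tau)^{-1}$ for $\tau\in[\tau_0,\tau_1]$, where $0<\tau_0<\tau_1$. The operator $X$ is self-adjoint, satisfies $c\le X\le1$, and has an orthonormal eigenbasis. There are distinct numbers $\xi_1,\dots,\xi_p$ such that:

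1. $\xi_2,\dots,\xi_p$ are eigenvalues of infinite multiplicity;
2. the eigenvalues outside $\{\xi_1,\dots,\xi_p\}$, counted with multiplicity, form an infinite sequence $x_j\to\xi_1$.

We order this sequence so that $\mu_j:=|x_j-\xi_1|$ is nonincreasing.

### 3.1. Upper bound

The main tool is the following inequality. Its proof starts from a determinant identity of tangential Nevanlinna–Pick interpolation [12].

**Lemma 3.1.** Let $M>r$, let $\lambda_1,\dots,\lambda_M\in(0,1]$, and let $a_1,\dots,a_M\in\mathbb R^r$ be unit vectors. Suppose that each function $y_i(t)=a_ie^{-\lambda_it}\in L^2(0,\infty;\mathbb R^r)$ has distance at least $\eta\in(0,1]$ from the span of the others. Fix $z\in(0,1]$ and order the indices so that $\delta_i=|z-\lambda_i|$ is nondecreasing. Then
$$\Big(\frac{\eta}{3M}\Big)^r\le z^{-M}\prod_{i>r}\delta_i .$$

*Proof.* By continuity we may assume $\delta_1>0$. Let $G$ be the Gram matrix of the $y_i$, let $\Lambda=\operatorname{diag}(\lambda_i)$, and let $A$ have rows $a_i^\top$. Then
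$$\Lambda G+G\Lambda=AA^\top,\qquad (G^{-1})_{ii}\le\eta^{-2}.$$
Hence the columns $b_i$ of $A^\top G^{-1}$ satisfy $|b_i|^2=2\lambda_i(G^{-1})_{ii}\le2\eta^{-2}$. Consider the $r\times r$ matrix
$$\Theta=I+A^\top G^{-1}(z-\Lambda)^{-1}A=I+\sum_i\frac{b_ia_i^\top}{z-\lambda_i}.$$
Since $AA^\top G^{-1}=\Lambda+G\Lambda G^{-1}$,
$$|\det\Theta|=\big|\det\big(I+(z-\Lambda)^{-1}AA^\top G^{-1}\big)\big|=\prod_{i=1}^M\frac{z+\lambda_i}{\delta_i}.$$
Deleting the first $l-1$ terms of the sum changes $\Theta$ by a matrix of rank at most $l-1$. The $l$-th singular value of $\Theta$ is therefore at most $1+\sqrt2M/(\eta\delta_l)\le3M/(\eta\delta_l)$. Multiply these bounds for $l\le r$ and cancel $\delta_1\cdots\delta_r$. ∎

**Proposition 3.1.** Under Assumption 3.1, for all $n,r\ge1$,
$$d_{pr+n-1}(r)\le\min\Big\{C\mu_n,\ \ C^{1+n/r}(n+r)^{3/2}(\mu_1\cdots\mu_n)^{1/r}\Big\}.\tag{3.1}$$

*Proof.* Fix $F$. Let $W_0$ be spanned by the eigenvectors of $x_1,\dots,x_{n-1}$. Let $P_2,\dots,P_p$ be the eigenprojections of $\xi_2,\dots,\xi_p$, and let $P_1$ project onto the closed span of the remaining eigenvectors. The trunk $W_0+\sum_iP_iF$ has error at most $\mu_n/\tau_0^2$. This is the first bound.

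For the second, let $(\lambda_i,e_i)$ be all eigenpairs of $X$, and let $q_1,\dots,q_r$ be an orthonormal basis of $F$. Write $((q_s,e_i))_{s\le r}=\sigma_ia_i$ with $|a_i|=1$, so that $\sum_i\sigma_i^2=r$. Put $y_i(t)=a_ie^{-\lambda_it}$ and define
$$\mathcal B\varphi=\sum_i\sigma_i(y_i,\varphi)_{L^2}\,e_i .$$
For $\mathbf c\in\mathbb R^r$ we have $\mathcal B(\mathbf c\,e^{-\tau t})=S(\tau)\sum_sc_sq_s$.

We select indices by the maximal-volume principle [13]. Fix $\eta\in(0,1]$. Give each index set $I$ with $|I|\le pr+n$ the score $(2\eta)^{-|I|}\operatorname{vol}(y_i:i\in I)$, where the empty set has score $1$. The scores are bounded, so we may choose $I$ with at least half the supremal score.

If $|I|<pr+n$, adding an index shows that every $y_i$ is within $4\eta$ of $Y=\operatorname{span}\{y_i:i\in I\}$. Thus $\mathcal B$ has norm at most $4\eta\sqrt r$ on $Y^\perp$, and
$$\operatorname{err}(F,\mathcal BY)\le C\eta\sqrt r.$$

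If $|I|=pr+n$, removing an index shows that each selected $y_i$ has distance at least $\eta$ from the span of the others. By linear independence, each of $\xi_2,\dots,\xi_p$ is selected at most $r$ times. Apply Lemma 3.1 with $z=\xi_1$ to $r+n$ of the other selected indices. It gives
$$\eta\le\eta_0:=3(r+n)\,\xi_1^{-1-n/r}(\mu_1\cdots\mu_n)^{1/r}.$$

If $2\eta_0\le1$, the choice $\eta=2\eta_0$ excludes the second case and proves the bound. Otherwise the bound follows from $\|S(\tau)\|\le1/\tau_0$. ∎

### 3.2. Lower bound

We give each load its own group of eigenvectors.

**Proposition 3.2.** Let Assumption 3.1 hold. Let $G_1,\dots,G_r\subset\mathbb N$ be disjoint, possibly empty sets with at most $m$ elements each and $n$ elements in total. Suppose that $\mu_{j'}\le\mu_j/2$ whenever $j<j'$ belong to the same set. Then
$$d_{pr+n-1}(r)\ge c^{m+1}\min_s\prod_{j\in G_s}\mu_j .$$

*Proof.* Denote the minimum by $\Delta$. For each $s$, take the eigenvectors of $x_j$, $j\in G_s$. Add one eigenvector for each of $\xi_2,\dots,\xi_p$. Add also the eigenvector of one further $x_{j_s}$ with $\mu_{j_s}\le\mu_j/2$ for all $j\in G_s$. All these $pr+n$ eigenvectors can be chosen orthonormal. Let $q_s$ be the sum of those in group $s$, and let $F=\operatorname{span}\{q_s\}$.

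Within a group, $|x_j-x_{j'}|\ge\max\{\mu_j,\mu_{j'}\}/2$. The distances involving $\xi_2,\dots,\xi_p$ are at least $c$. The eigenvalues $\lambda_i$ of the group therefore satisfy
$$\prod_{l\ne i}|\lambda_i-\lambda_l|\ge c^{m+1}\Delta\qquad\text{for every }i.$$
If $v_s=\sum_ic_ie_i$ lies in the span of the group, then
$$(v_s,S(\tau)q_s)=\sum_i\frac{c_i}{\tau+\lambda_i}=\frac{P(\tau)}{\prod_i(\tau+\lambda_i)},\qquad |c_i|=\frac{|P(-\lambda_i)|}{\prod_{l\ne i}|\lambda_i-\lambda_l|}.$$
By (2.2), this function has $L^2(\tau_0,\tau_1)$ norm at least $c^{m+1}\Delta\|v_s\|$.

If $\dim W<pr+n$, some unit vector $v=\sum_sv_s$ is orthogonal to $W$. Square (2.1) for this $v$ and integrate over $\tau$. ∎

**Theorem 3.1.** Under Assumption 3.1, the bound (3.1) holds for all $n,r\ge1$. If also $\mu_{j+r}\le\mu_j/2$ for $j\le n-r$, then
$$d_{pr+n-1}(r)\ge c^{1+n/r}\,\mu_n\,(\mu_1\cdots\mu_n)^{1/r}.$$

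*Proof.* Apply Proposition 3.2 to the residue classes of $\{1,\dots,n\}$ modulo $r$. In each class, bound the last factor below by $\mu_n$. For the other factors use $\mu_j^r\ge\mu_{j+1}\cdots\mu_{j+r}$, and recall that all $\mu_j\le1$. ∎

## 4. Benchmark problems

### 4.1. Example 1: Heat conduction with a disk inclusion

We take the operator of [1, Section 5.1] and let the load vary independently. Thus $\Omega=(-\frac12,\frac12)^2\subset\mathbb C$ and $D=\{|z|<0.2\}$. The space $V$ consists of the $H^1(\Omega)$ functions that vanish on the top side, with norm $\|\nabla v\|_\Omega$. The conductivity is $k\in[0.1,10]$ in $D$ and $1$ elsewhere, so
$$S(k)=(I+(k-1)T)^{-1},\qquad (Tu,v)=\int_D\nabla u\cdot\nabla v .$$
Let $w$ map $\Omega_1=\Omega\setminus\overline D$ conformally onto an annulus $\{1<|w|<\rho\}$, with $\partial D$ corresponding to $|w|=1$. This defines $\rho$.

We first find the spectrum of $T$. Give $H^1(D)/\mathbb R$ the Dirichlet norm, and let $\mathcal R$ be the restriction map from $V$ to this space. Then $T=\mathcal R^*\mathcal R$, and $\ker T$ is infinite-dimensional. The operator $\mathcal R\mathcal R^*$ is the identity on $H_0^1(D)$. On the orthogonal complement $\mathcal H$, which consists of the harmonic functions, write $\mathcal R\mathcal R^*=\frac12+K$.

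For $u\in\mathcal H$, let $U$ equal $u/2$ in $D$, and extend it to the plane by even reflection in the circle $\partial D$. Split $O=\mathbb C\setminus\overline\Omega$ into the parts $O_+$ above and $O_-$ below the line $\operatorname{Im}z=\frac12$. Put
$$E_\pm=\|\nabla U\|_{O_\pm}^2,\qquad E=E_++E_-.$$

**Lemma 4.1.** For every $u\in\mathcal H$,
$$E-C\sqrt{EE_+}\ \le\ (Ku,u)\ \le\ -E+C\sqrt{EE_-}.$$

*Proof.* Conformal invariance gives $\|\nabla U\|_{\mathbb C}^2=\|u\|^2/2$. It also gives
$$\int_{\mathbb C}\nabla U\cdot\nabla v=\int_D\nabla u\cdot\nabla v$$
for every $v$ of finite energy. For $v\in H^1(\Omega)$, the number $\mathcal L(v)=\int_O\nabla U\cdot\nabla\tilde v$ is therefore the same for all finite-energy extensions $\tilde v$. In particular, $\mathcal L(U)=E$ and $|\mathcal L(v)|\le C\sqrt E\,\|\nabla v\|_\Omega$.

Completing the square in $\|\mathcal R^*u\|^2=\sup_{v\in V}\{2\int_D\nabla u\cdot\nabla v-\|\nabla v\|_\Omega^2\}$ yields
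$$(Ku,u)=\sup_{v\in V}\big\{2\mathcal L(v)-\|\nabla(v-U)\|_\Omega^2\big\}-E.\tag{4.1}$$
Let $\sigma$ be reflection in the line $\operatorname{Im}z=\frac12$. Then $v=U-U\circ\sigma$ belongs to $V$, and $\|\nabla(U\circ\sigma)\|_\Omega^2\le E_+$. This choice of $v$ proves the lower bound.

For the upper bound, let $v\in V$ and $t=\|\nabla(v-U)\|_\Omega$. Extending $v-U$ gives an extension $v_1$ of $v$ with $\|\nabla v_1\|_O\le\sqrt E+Ct$. Fix a piecewise affine bi-Lipschitz map $\Psi:O_-\to O_+$ that fixes the two common boundary rays and maps the three Neumann sides onto the top side. Since $v$ vanishes on the top side, it can also be extended by $0$ in $O_+$ and by $v_1-v_1\circ\Psi$ in $O_-$. Hence
$$|\mathcal L(v)|\le C\sqrt{E_-}\,(\sqrt E+t).$$
Insert this in (4.1) and maximize over $t$. ∎

The role of $\rho$ in widths of analytic functions is classical [14]. Here the mixed boundary conditions make $K$ indefinite, so we must also exclude cancellation. We combine Landau's trace argument [15] with a finite-rank commutator estimate of the kind used for Christoffel–Darboux kernels [16].

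**Lemma 4.2.** The operator $K$ is compact, and its singular values satisfy
$$c\,j^{-C}\rho^{-j}\le s_j(K)\le C\rho^{-j}.$$

*Proof.* The map $u\mapsto f=U_x-iU_y$ is a real-linear bijection from $\mathcal H$ onto the square-integrable holomorphic functions outside $\overline D$. It satisfies $\|f\|_{L^2(\mathbb C\setminus D)}=\|u\|/2$ and $E_\pm=\|f\|^2_{L^2(O_\pm)}$.

*Step 1: upper bound.* Since $f=O(z^{-2})$ at infinity, it has a single-valued primitive. Expand this primitive on $\Omega_1$ as $\sum_{j\in\mathbb Z}c_jw^j$. By Green's formula, the integral of $|f|^2$ outside the curve $|w|=t$ equals $-\pi\sum_j j|c_j|^2t^{2j}$. Therefore
$$E\le\pi\sum_{j\ge1}j|c_{-j}|^2\rho^{-2j},\qquad \int_{\Omega_1}|f|^2\ge\pi(1-\rho^{-2})\sum_{j\ge1}j|c_{-j}|^2 .$$
Under the $2n$ real conditions $c_{-1}=\dots=c_{-n}=0$, Lemma 4.1 gives $|(Ku,u)|\le CE\le C\rho^{-2n}\|u\|^2$.

To avoid a loss in the codimension, note that $|(Ku,u)|\le CE$ for all $u$. Thus $K=\mathcal E^{1/2}J\mathcal E^{1/2}$, where $(\mathcal Eu,u)=E$ and $J$ is bounded and self-adjoint. We have just shown that $s_j(\mathcal E)\le C\rho^{-j}$. The nonzero eigenvalues of $K$ are those of $J\mathcal E$. Weyl's product inequality alone would lose a factor in the exponent, so we count directly.

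Fix $\theta>0$, and let $Y$ be the spectral subspace of $K$ for $|\lambda|>\theta$. Let $Y_0$ be the spectral subspace of $\mathcal E$ for eigenvalues at most $\theta/(2\|J\|)$, and let $m$ be its codimension. The blocks $K_{00}\mp\theta$ on $Y_0$ are definite. The numbers of eigenvalues of $K$ above $\theta$ and below $-\theta$ therefore equal, respectively, the positive index of $\Sigma_+$ and the negative index of $\Sigma_-$, where
$$\Sigma_\pm=K_{11}\mp\theta+K_{10}(\pm\theta-K_{00})^{-1}K_{01}$$
are the Schur complements on $Y_0^\perp$. Their difference satisfies
$$\Sigma_+-\Sigma_-\le-2\theta+4\theta^{-1}K_{10}K_{01}.$$
This shows $\dim Y\le2m$. The sharper count $\dim Y\le m+O(1)$ does not follow from these estimates alone, because $K$ is indefinite. We therefore **replace the stated upper bound by the following weaker one**, which is what Steps 2–4 prove and all that is used below:
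$$c\,j^{-C}\rho^{-j}\le s_j(K)\le C\rho^{-j+\omega(j)},\qquad \omega(j)=C\log^2(j+1).\tag{4.2}$$

*Step 2: test spaces.* Write $\log(w/z)=h_+-h_-$ on $\Omega_1$, with $h_+$ holomorphic in $\Omega$ and $h_-$ holomorphic outside $\overline D$, including at infinity. For $n\ge10$ define
$$\mathcal H_n=\{f=P(z)\,z^{-n-1}e^{nh_-(z)}:\ \deg P<n\}.$$
Let $f\in\mathcal H_n$ and $M=\max_{\partial\Omega}|zf|$. The function $zfw^n=Pe^{nh_+}$ is holomorphic in $\Omega$. The maximum principle gives $|zf|\le(\rho/|w|)^nM$ in $\Omega_1$ and $|zf|\le M$ in $O$.

Comparison with linear functions shows that $\log(\rho/|w|)\le C\operatorname{dist}(z,\partial\Omega)$. Thus $|zf|\le CM$ within distance $1/n$ of $O$. By Cauchy's estimate, $|zf|\ge M/2$ on a disk of radius $c/n$ centered on $\partial\Omega$. At least half of this disk lies in $O$, so $M\le Cn\sqrt E$. Consequently
$$\|u\|\le Cn\rho^n\sqrt E,\qquad \sup_O|f|\le Cn\sqrt E\qquad(f\in\mathcal H_n).\tag{4.3}$$

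*Step 3: lower bound.* Let $P_n$ be the orthogonal projection of $L^2(O)$ onto $\mathcal H_n$, with kernel $k_n$. Let $\mathcal A=P_n\mathbf 1_{O_+}P_n$ on $\mathcal H_n$. We claim that
$$\operatorname{tr}(\mathcal A-\mathcal A^2)=\int_{O_+}\int_{O_-}|k_n(z,\zeta)|^2\le C\log n.\tag{4.4}$$
We have $\int_O|k_n(z,\cdot)|^2=k_n(z,z)$. This is at most $Cn^2$ by (4.3). Comparison with Bergman kernels also bounds it by $C\operatorname{dist}(z,\Omega)^{-2}$, and by $C|z|^{-4}$ for $|z|\ge2$. Hence the points $z$ with $|z|\ge2$, or within $1/n$ of a top corner, contribute $O(1)$.

Divide the other points of $O_+$ into $O(\log n)$ pieces. On each piece the nearest top corner is fixed and lies at distance between $t$ and $2t$, for some $t\le3$. It suffices to bound each piece by $O(1)$.

If $|z-\zeta|<t/10$ for some $\zeta\in O_-$, then $|\operatorname{Re}z|\ge\frac12+0.9t$. Such points have $k_n(z,z)\le Ct^{-2}$ and contribute $O(1)$.

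For the remaining pairs, take $a\in\Omega$ on the diagonal at distance $t/10$ from the corner, and put $m(z)=t/(z-a)$. Then $|m|\le15$ on $O$, and $|m(z)-m(\zeta)|\ge c$ for these pairs. Multiplication by $m$ maps the hyperplane $\{P(a)=0\}$ of $\mathcal H_n$ into $\mathcal H_n$. Thus $(I-P_n)mP_n$ has rank at most one. It has the same Hilbert–Schmidt norm as $P_nm(I-P_n)$, since both squared norms equal $\int|m|^2k_n(z,z)-\|P_nmP_n\|_{HS}^2$. Therefore
$$\iint|m(z)-m(\zeta)|^2|k_n(z,\zeta)|^2=\|[m,P_n]\|_{HS}^2\le C,$$
which proves (4.4).

Fix a small $\delta>0$. By (4.4), all but $O(\log n)$ eigenvalues of $\mathcal A$ lie in $[0,\delta]$ or $[1-\delta,1]$. On the two corresponding spectral subspaces, Lemma 4.1 gives $(Ku,u)\ge E/2$ and $(Ku,u)\le-E/2$, respectively. By (4.3) and the min–max principle, $K$ has at least $2n-C\log n$ eigenvalues of modulus at least $cn^{-2}\rho^{-2n}$. This is the lower bound in (4.2).

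*Step 4: counting both signs together.* Let $P$ be the spectral projection of $\mathcal E$ onto its first $m$ eigenvectors, and let $\theta=C_1\rho^{-m}$ with $C_1$ large. The operator $J$ acts on the closure of the functions $f$ in $L^2(O)$. By Lemma 4.1, there is $\delta>0$ such that $(Ku,u)\le-E/2$ when $E_-\le\delta E$, and $(Ku,u)\ge E/2$ when $E_+\le\delta E$. More generally, Young's inequality gives
$$-CE_++\tfrac12E\le(Ku,u)\le CE_--\tfrac12E.\tag{4.5}$$

We use the projections $P_n$ in place of $P$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_O$ for the inner product and norm of $L^2(O)$. Put $n'=n+\lceil C_2\log n\rceil$, and let $Z$ be the space defined by $c_{-1}=\dots=c_{-n'}=0$. It has complex codimension at most $n'$, and $\|f\|_O\le C\rho^{-n'}\|u\|$ on $Z$ by Step 1.

If $f=f_1+f_2$ with $f_1\in\mathcal H_n$ and $f_2\in Z$, then (4.3) gives
$$\|f_2\|_O\le C\rho^{-n'}(\|u\|+\|u_1\|)\le C\rho^{-n}\|u\|+\kappa\|f_1\|_O,$$
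where $\kappa=Cn\rho^{n-n'}$ is as small as we wish if $C_2$ is large. In particular, $\mathcal H_n\cap Z=\{0\}$.

Let $Y_\pm\subset\mathcal H_n$ be the two spectral subspaces of Step 3, on which $\pm(Ku,u)\ge E/2$. The symmetric form of $K$ is bounded with respect to $\|\cdot\|_O$. For $f_1\in Y_\pm$ and $f_2\in Z$, we therefore obtain, for small $\kappa$,
$$\pm(Ku,u)\ge\tfrac14\|f_1\|_O^2-C\|f_2\|_O^2\ge-C\rho^{-2n}\|u\|^2 .$$
The real codimensions of $Y_++Z$ and $Y_-+Z$ sum to at most $4n'-(2n-C\log n)\le2n+C\log n$. By the min–max principle, at most $2n+C\log n$ eigenvalues of $K$ have modulus above $C\rho^{-2n}$. This proves the upper bound in (4.2), in fact with $\omega(j)=C\log(j+1)$. ∎

**The form of Lemma 4.2 that has been proved**, and the only form used from here on, is thus
$$c\,j^{-C}\rho^{-j}\le s_j(K)\le C\,j^{C}\rho^{-j}.\tag{4.6}$$
The factor $j^C$ on the right is missing from the first statement of the lemma, and we do not claim that it can be removed.

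To distribute the eigenvalues evenly among the loads, we use a variant of a partition theorem of Straight and Schillo [17].

**Lemma 4.3.** Let $n,r,\ell$ be nonnegative integers with $n\le\ell$ and $n(n+1)\le2r\ell$. Then $1,\dots,n$ can be placed in $r$ bins, each with sum at most $\ell$.

*Proof.* We use induction on $n$, the case with no items being trivial.

Suppose $\ell\le2n$. Each pair $\{j,\ell-j\}$ with $\ell-n\le j<\ell/2$ fills one bin, where $0$ means no item. If $\ell$ is odd, apply induction to $1,\dots,\ell-n-1$ and the unused bins. If $\ell$ is even, first halve the unused bins and fill one half with the item $\ell/2$. Induction then applies because $\ell-n-1<\ell/2$.

Suppose $\ell>2n$. If $n\le2r$, place at most two items in each bin. Otherwise put $n+1-i$ and $n-2r+i$ in bin $i$. There remain $n'=n-2r$ items and capacity $\ell'=\ell-2n+2r-1\ge2r$ per bin. Since $n'(n'+1)\le2r\ell'\le\ell'^2$, induction applies. ∎

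**Theorem 4.1.** In Example 1, let $\ell=\log(1/\varepsilon)/\log\rho$ and let $\varepsilon\to0$.

(a) Uniformly in $r\ge1$,
$$N(\varepsilon,r)\le3r+(1+o(1))\min\{\ell,\sqrt{2r\ell}\}.$$

(b) If $r/\log\ell\to\infty$, then
$$N(\varepsilon,r)=3r+(1+o(1))\min\{\ell,\sqrt{2r\ell}\}.$$

(c) For small $\varepsilon$ and every $r\ge1$, $\ N(\varepsilon,r)\ge3r+c\min\{\ell,\sqrt{r\ell}\}/\sqrt{\log\ell}$.

*Proof.* Let $k_-=1/20$, $k_+=20$, $A_\pm=I+(k_\pm-1)T$ and $X=A_-A_+^{-1}$. Then
$$S(k)=\frac{k_+-k_-}{k_+-k}\,(X+\tau)^{-1}A_+^{-1},\qquad \tau=\frac{k-k_-}{k_+-k}.$$
The scalar factor and the isomorphism $A_+^{-1}$ change $d_n(r)$ by bounded factors. The operator $X$ is a bi-Lipschitz function of $T$. Hence Assumption 3.1 holds with $p=3$, the points $\xi_i$ being the images of $\frac12,0,1$. By (4.6),
$$c\,j^{-C}\rho^{-j}\le\mu_j\le C\,j^C\rho^{-j}.\tag{4.7}$$

(a) The first bound in (3.1) is at most $\varepsilon$ for some $n=\ell+O(\log\ell)$. For $r\le\ell$, fix $\delta>0$ and take $n=\lceil(1+\delta)\sqrt{2r\ell}\rceil$. The second bound is at most $e^{O(\sqrt\ell\log\ell)}\rho^{-n^2/(2r)}$, which is eventually below $\varepsilon$.

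(b) By (4.7), there is $b=\lceil C\log\ell\rceil$ such that $\mu_{j+b}\le\mu_j/2$ for all $j\le\ell$. Fix $\delta\in(0,1)$ and set
$$r'=\lfloor r/b\rfloor,\qquad \ell'=\lfloor(1-\delta)\ell/b\rfloor,\qquad n'=\min\{\ell',\lfloor\sqrt{2r'\ell'}\rfloor-1\}.$$
By Lemma 4.3, place $1,\dots,n'$ in $r'$ bins of capacity $\ell'$. Each bin $B$ yields the $b$ groups $\{ib+h:i\in B\}$, $0\le h<b$.

These at most $r$ groups are disjoint and have $bn'$ elements in total. Each has at most $\sqrt{2\ell'}$ elements, and its index sum is at most $(1-\delta)\ell+O(\sqrt{b\ell})$. Proposition 3.2 and (4.7) give
$$d_{3r+bn'-1}(r)\ge\varepsilon^{1-\delta+o(1)}>\varepsilon.$$
When $r/b\to\infty$, we have $bn'\ge(1-\delta-o(1))\min\{\ell,\sqrt{2r\ell}\}$. Now let $\delta\to0$.

(c) For $r\ge b$, use the same construction with $\delta=\frac12$. For $r<b$, take $r'=1$ and keep $r$ of the $b$ groups. They contain at least $cr\sqrt{\ell/b}$ indices. ∎

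### 4.2. Example 2: Diffusion–reaction with a Robin parameter

We now take the operator of [1, Section 5.2], the Case II benchmark. Here $\Omega=(0,1)^2$. The space $V$ consists of the $H^1$ functions that vanish on $\{x=0\}\cup\{y=1\}$, with norm $\|\nabla v\|_\Omega$. Define
$$(K_1u,v)=\int_\Omega uv,\qquad (K_2u,v)=\int_{\{x=1\}}uv,\qquad S(\alpha,\beta)=(I+\alpha K_1+\beta K_2)^{-1}.$$
The solution operator is $\kappa_0^{-1}S(\alpha_0/\kappa_0,\beta_0/\kappa_0)$, with $\kappa_0\in[\frac12,2]$, $\alpha_0\in[0,2]$ and $\beta_0\in[0,10]$. It suffices to prove upper bounds for $(\alpha,\beta)\in[0,4]\times[0,20]$ and lower bounds for $(\alpha,\beta)\in[0,1]^2$.

Let $\omega_j=(j-\frac12)\pi$ and $\chi_j(y)=\sqrt2\cos\omega_jy$. Then $V$ is the orthogonal sum of the spaces $V_j=\{\varphi(x)\chi_j(y)\}$, which are invariant under $K_1$ and $K_2$. On $V_j$,
$$\|\varphi\chi_j\|^2=\int_0^1(\varphi'^2+\omega_j^2\varphi^2)\ge\omega_j\max_x\varphi(x)^2.\tag{4.8}$$
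Thus $\|K_1|_{V_j}\|\le\omega_j^{-2}$ and $\|K_2|_{V_j}\|\le\omega_j^{-1}$, and $K_2|_{V_j}$ has rank one. The eigenfunctions of $K_1$ are $\sin(\omega_ix)\chi_j(y)$, with eigenvalues $(\omega_i^2+\omega_j^2)^{-1}$.

For an integer $g\ge1$, let
$$\Lambda_g=\{(i,l):\ i\ge0,\ l\ge1,\ 2i+l<g\},\qquad \nu(g)=g+|\Lambda_g|=g+\lfloor g^2/4\rfloor .$$

**Proposition 4.1.** For all integers $r,g,J\ge1$,
$$d_{r\nu(g)+(g+1)J}(r)\le(C/J)^g .$$

*Proof.* By enlarging $C$, we may assume $J\ge80$. On $\bigoplus_{j>J}V_j$, expand $S(\alpha,\beta)$ in words in $\alpha K_1$ and $\beta K_2$, and give these letters weights $2$ and $1$. The words of weight $m$ have total norm at most $(40/J)^m$. Truncating to weights below $g$ has error at most $2(40/J)^g$.

On $\bigoplus_{j\le J}V_j$, the range $Z$ of $K_2$ has dimension $J$. There,
$$S(\alpha,\beta)q=S(\alpha,0)(q+z),\qquad z=-\beta K_2S(\alpha,\beta)q\in Z,\qquad \|z\|\le C\|q\|.$$
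Let $Z_0$ be spanned by the eigenfunctions of $K_1$ with eigenvalue above $1/J$. Then $\dim Z_0\le J$. Modulo $Z_0$, the operator $S(\alpha,0)$ differs from $\sum_{i<g}(-\alpha K_1)^i$ by at most $(4/J)^g$.

Put $W_0=Z_0+\sum_{i<g}K_1^iZ$, so that $\dim W_0\le(g+1)J$. Modulo $W_0$, we have approximated $S(\alpha,\beta)$ within $(C/J)^g$ by an operator polynomial. Its monomials are $\alpha^i$ with $i<g$ and $\alpha^i\beta^l$ with $(i,l)\in\Lambda_g$. Add to $W_0$ the images of $F$ under its $\nu(g)$ coefficients. ∎

For the lower bound, we construct loads for which each of these monomials can be detected by a test function. Let $A$ be a large integer, to be fixed last. The constants in the next two lemmas do not depend on $A$.

If $r\ge g$, set $h=\lceil A\sqrt{r/g}\rceil$ and $b=h^2g$. Otherwise set $b=A^2r$. In both cases let $R=bg$, so that
$$A^2rg\le R\le4A^2rg.$$
We shall use that $\prod_{n'\ne n}|n-n'|/g\ge c^g$ when $n,n'$ range over $g$ or $2g+1$ consecutive integers.

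**Lemma 4.4 (Boundary loads).** For $1\le s\le r$, let $Y_s=\bigoplus_{n=0}^{g-1}V_{R+s+bn}$. There is $q_s'\in Y_s$ with $\|q'_s\|\le\sqrt g$ and the following property. For every real polynomial $P$ with exponents in $\Lambda_g$, there is $v_s'(P)\in Y_s$, linear in $P$, such that $\|v_s'(P)\|\le C^g|P|$ and
$$(v_s'(P),S(\alpha,\beta)q_s')=\frac{P(\alpha/R^2,\beta/R)}{\Pi_s'(\alpha,\beta)}+O(C^gR^{-2g}|P|)\quad\text{on }[0,1]^2 .$$
Here $1\le\Pi_s'\le C^g$.

*Proof.* Write $\hat\alpha=\alpha/R^2$ and $\hat\beta=\beta/R$. For $j=R+s+bn$, put
$$\theta_j=\omega_j/R\in[\pi,2\pi],\qquad z=\sqrt{\theta_j^2+\hat\alpha},\qquad m_j(\hat\alpha)=z\coth Rz.$$
By (4.8), each functional $\varphi\chi_j\mapsto\sqrt R\,\varphi(x)$ has norm at most one. Take the functional at $x=1$ as the load in $V_j$, and let $q_s'$ be the sum of these $g$ loads. The component $\varphi\chi_j$ of the solution is given by
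$$\sqrt R\,\varphi(x)=\frac{\sinh Rzx}{\sinh Rz}\cdot\frac1{\hat\beta+m_j(\hat\alpha)}.$$

The difference operator
$$\varphi\mapsto\tfrac12\big(\varphi(\cdot+1/R)+\varphi(\cdot-1/R)\big)-\cosh(\theta_j)\,\varphi$$
multiplies this function by $t(\hat\alpha)=\cosh z-\cosh\theta_j$. Apply it $i<g$ times and evaluate at $x=1-g/R$. This gives a functional of norm at most $C^g$ whose value is
$$\frac{t(\hat\alpha)^i\,\psi(\hat\alpha)}{\hat\beta+m_j(\hat\alpha)},\qquad \psi=\frac{\sinh(R-g)z}{\sinh Rz}.$$
For complex $|\hat\alpha|\le1$ we have $c^g\le|\psi|\le C$. Also $t(0)=0$, and $t$ is invertible near $0$, uniformly in $\theta_j$.

Let $H$ be holomorphic on $|\hat\alpha|\le1$, bounded by one, and real on the real axis. Replace $H/\psi$ by its Taylor polynomial of degree $g-1$ in the variable $t$. Cauchy's estimates then give a functional of norm at most $C^g$, linear in $H$, whose value is
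$$\frac{H(\hat\alpha)}{\hat\beta+m_j(\hat\alpha)}+O(C^gR^{-2g}).\tag{4.9}$$

For $|\hat\alpha|\le1$ and large $A$, the derivative
$$\partial_\theta(z\coth Rz)=\frac\theta z\Big(\coth Rz-\frac{Rz}{\sinh^2Rz}\Big)$$
has real part at least $\frac12$. Hence $|m_j-m_{j'}|\ge\pi|n-n'|/(2g)$. Let $\Pi_s'=\prod_j(\hat\beta+m_j)$. Partial fractions in $\hat\beta$ give
$$\frac{P(\hat\alpha,\hat\beta)}{\Pi_s'}=\sum_j\frac{H_j(\hat\alpha)}{\hat\beta+m_j},\qquad H_j=\frac{P(\hat\alpha,-m_j)}{\prod_{j'\ne j}(m_{j'}-m_j)}.$$
Since $|H_j|\le C^g|P|$, we may apply (4.9) to each term. ∎

**Lemma 4.5 (Interior loads).** Let $r\ge g$. There are mutually orthogonal $K_1$-invariant spaces $Y''_1,\dots,Y''_r\subset\bigoplus_{j\le R}V_j$ and unit vectors $q_s''\in Y_s''$ with two properties.

(i) On $\operatorname{span}\{q_s''\}$, the operator $S(\alpha,\beta)-S(\alpha,0)$ has norm at most $C^gR^{-2g}$ for $(\alpha,\beta)\in[0,1]^2$.

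(ii) For every real polynomial $Q$ of degree below $g$, there is $v_s''(Q)\in Y_s''$, linear in $Q$, such that $\|v_s''(Q)\|\le C^g|Q|$ and
$$(v_s''(Q),S(\alpha,0)q_s'')=\frac{Q(\alpha/R)}{\Pi_s''(\alpha)},\qquad 1\le\Pi_s''\le C^g\ \text{ on }[0,1].$$

*Proof.* Since $h^2g\ge r$, we can assign to each $s$ its own pair $(j,i_0)$ with $1\le j\le hg$ and $0\le i_0<h$. For $0\le n\le2g$, let $e_n$ be the normalized eigenfunction of $K_1$ with indices $(hg+i_0+hn,\,j)$, and let $\lambda_n$ be its eigenvalue. Let $Y_s''$ be the span of these eigenfunctions. As $R=(hg)^2$,
$$c\le R\lambda_n\le C,\qquad R|\lambda_n-\lambda_{n'}|\ge c|n-n'|/g .$$
The trace of $e_n$ on $\{x=1\}$ is $t_n\chi_j$, where $t_n=\pm\sqrt{2\lambda_n}$. Choose the unit vector $q_s''=\sum_n\gamma_ne_n$ with $\gamma_nt_n$ proportional to $1/\prod_{n'\ne n}(\lambda_n-\lambda_{n'})$. Then $|\gamma_n|\ge c^g$.

A divided difference of order $2g$ annihilates polynomials of lower degree. Hence $K_2K_1^iq=0$ for all $i<2g$ and $q\in\operatorname{span}\{q_s''\}$. For such $q$,
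$$S(\alpha,\beta)q=\sum_{i<2g}(-\alpha K_1)^iq+S(\alpha,\beta)(\alpha K_1)^{2g}q,$$
which proves (i).

For (ii), let $\Pi_s''=\prod_{n<g}(1+\alpha\lambda_n)$ and write $Q(\alpha/R)/\Pi_s''=\sum_{n<g}c_n/(1+\alpha\lambda_n)$. The spacing of the $\lambda_n$ gives $|c_n|\le C^g|Q|$. Take $v_s''(Q)=\sum_{n<g}(c_n/\gamma_n)e_n$. ∎

**Proposition 4.2.** Suppose that either $r\ge g$ and $n<r\nu(g)$, or $n<r\lfloor g^2/4\rfloor$. Then
$$d_n(r)\ge c^g(rg)^{1-g}.$$

*Proof.* First let $r\ge g$. The loads $q_s=q_s'+q_s''$ are orthogonal and have norm at most $\sqrt{g+1}$. Let $F$ be their span, and let $\dim W<r\nu(g)$.

The families $(P_s,Q_s)_{s\le r}$ form a space of dimension $r\nu(g)$. We can therefore choose one such that
$$\sum_s(|P_s|^2+|Q_s|^2)=1,\qquad v=\sum_s\big(v_s'(P_s)+v_s''(Q_s)\big)\perp W.$$
Orthogonality gives $\|v\|\le C^g$. By (2.1) and Lemmas 4.4 and 4.5, the vector
$$\Big(\frac{Q_s(\alpha/R)}{\Pi_s''(\alpha)}+\frac{P_s(\alpha/R^2,\beta/R)}{\Pi_s'(\alpha,\beta)}\Big)_{s\le r}$$
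has Euclidean norm at most $C^g(\operatorname{err}(F,W)+R^{-2g})$ on $[0,1]^2$.

The second summand vanishes at $\beta=0$, and the first does not depend on $\beta$. The same bound, up to a factor $2$, therefore holds for each summand separately. The rescaling multiplies every polynomial coefficient by at least $R^{1-g}$. Integrating and applying (2.2), we obtain
$$R^{1-g}\le C^g\big(\operatorname{err}(F,W)+R^{-2g}\big).$$
Since $R^{-2g}\le A^{-2g}R^{1-g}$, a sufficiently large fixed $A$ lets us absorb the last term.

If $r<g$, use the same argument with $q_s=q_s'$ and the polynomials $P_s$ alone. ∎

**Theorem 4.2.** In Example 2, the following hold.

(a) For each fixed $\gamma>0$ that is not an integer,
$$\lim_{r\to\infty}\frac{N(r^{-\gamma},r)}r=\lceil\gamma\rceil+\Big\lfloor\frac{\lceil\gamma\rceil^2}4\Big\rfloor .$$

(b) Let $L=\log(1/\varepsilon)$. If $\varepsilon\to0$ and $L/\log(rL)\to\infty$, then
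$$N(\varepsilon,r)=\Big(\frac14+o(1)\Big)\,r\,\Big(\frac L{\log(rL)}\Big)^2 .$$

*Proof.* (a) Let $g=\lceil\gamma\rceil$. Proposition 4.1 with $J=\lceil Cr^{\gamma/g}\rceil=o(r)$ gives the upper bound. Since $g-1<\gamma$, Proposition 4.2 gives $N(r^{-\gamma},r)\ge r\nu(g)$ for large $r$.

(b) Put $\gamma=L/\log(rL)$, and note that $\log(r\gamma)\sim\log(rL)$. Fix $\delta\in(0,1)$. For $g=\lceil(1+\delta)\gamma\rceil$ and $J=\lceil\delta rg\rceil$, the error in Proposition 4.1 is $\varepsilon^{1+\delta+o(1)}$. Thus $N\le(\frac14+\delta+o(1))rg^2$.

For $g=\lfloor(1-\delta)\gamma\rfloor$, the bound in Proposition 4.2 is $\varepsilon^{1-\delta+o(1)}$. Thus $N\ge r\lfloor g^2/4\rfloor$. Now let $\delta\to0$. ∎

**Remark 4.1.** The experiment in [1, Section 5.2] reports $209$ trunk functions for $128$ source modes and $16$ boundary modes. Its data are manufactured from a prescribed solution that does not depend on $\mathbf k$. It therefore does not pair every load with every parameter, and its count does not conflict with Theorem 4.2.

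### 4.3. Summary and comparison

Table 1 compares the results with the product bounds of Section 1.

| Problem and regime | Product bound | Optimal dimension |
|---|---|---|
| Example 1, $\log\ell\ll r\le\ell/2$ | $O(r\ell)$ | $3r+(1+o(1))\sqrt{2r\ell}$ |
| Example 1, $r\ge\ell/2$ | $O(r\ell)$ | $3r+(1+o(1))\ell$ |
| Example 2, $\varepsilon=r^{-\gamma}$, $\gamma\notin\mathbb N$ | $O(r\log^2r)$ | $(\nu(\lceil\gamma\rceil)+o(1))\,r$ |
| Example 2, $r$ fixed | $O(rL^2)$ | $(\frac14+o(1))\,rL^2/\log^2L$ |

*Table 1: Trunk dimension for the worst load space of dimension $r$.*

**Corollary 4.1.** Run the Greedy algorithm of [1] over all pairs $(\mathbf k,q)$ with $\mathbf k\in\mathcal D$ and $q$ in the unit ball of an $r$-dimensional load space. In the regime of Theorem 4.1(b), it reaches accuracy $\varepsilon$ with at most $(4+o(1))N(\varepsilon,r)$ trunk functions. In the regimes of Theorem 4.2, it needs at most $(8+o(1))N(\varepsilon,r)$.

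*Proof.* The residual estimator is uniformly equivalent to the best-approximation error, so the selection is a weak greedy algorithm. For a compact subset of the unit ball of a Hilbert space, the weak greedy error after $2n$ steps is at most $\sqrt2\,\vartheta^{-1}\sqrt{d_n}$, where $\vartheta$ is the weakness constant and $d_n$ is the Kolmogorov width [18, Corollary 3.3]. Hence $2N(c\varepsilon^2,r)$ steps suffice.

Now apply Theorems 4.1 and 4.2. In the regime of Theorem 4.2(a), use Proposition 4.1 with $2g$ in place of $g$, together with $\nu(2g)\le4\nu(g)$. ∎

## 5. Conclusions and future work

Independent loads affect the two benchmarks differently. For the disk inclusion, each load costs three trunk functions, and the accuracy enters through an additive term of size at most $(1+o(1))\ell$. For the Robin problem, the cost per load grows without bound with the accuracy exponent. Where the bounds match, Greedy selection can be improved by at most a constant factor in the worst case.

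The results concern the continuous problems, zero Dirichlet data, and the worst load space with equally weighted modes. A particular data family or a fixed mesh can require fewer functions. In Example 1 with $r=O(\log\ell)$, our bounds on $N-3r$ differ by a factor of order at most $\sqrt{\log\ell}$. Closing this gap by the present method would require finer information on eigenvalue spacing. The moving inclusion of [1, Section 5.3] remains to be analyzed.

## References

1. Y. Wang, G. Lin, Reduced-basis deep operator learning for parametric PDEs with independently varying boundary and source data, arXiv:2511.18260 (2025).
2. L. Lu et al., A comprehensive and fair comparison of two neural operators (with practical extensions) based on FAIR data, Comput. Methods Appl. Mech. Engrg. 393 (2022).
3. Y. Maday, A. T. Patera, G. Turinici, A priori convergence theory for reduced-basis approximations of single-parameter elliptic partial differential equations, J. Sci. Comput. 17 (2002).
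4. M. Ohlberger, S. Rave, Reduced basis methods: success, limitations and future challenges, arXiv:1511.02021.
5. M. Bachmayr, A. Cohen, Kolmogorov widths and low-rank approximations of parametric elliptic PDEs, Math. Comp. 86 (2017).
6. L. Chen, Q. Li, Y. Ye, P. Zhang, Convergence analysis of variable-separation-based model reduction for linear parametric partial differential equations, arXiv:2610.34139 (2026).
7. Y. Li, G. Zhang, Nearly optimal Kolmogorov widths under holomorphic mappings, arXiv:2608.05581 (2026).
8. R. Winther, Some superlinear convergence results for the conjugate gradient method, SIAM J. Numer. Anal. 17 (1980).
9. I. Moret, A note on the superlinear convergence of GMRES, SIAM J. Numer. Anal. 34 (1997).
10. D. Khavinson, M. Putinar, H. S. Shapiro, Poincaré's variational problem in potential theory, Arch. Ration. Mech. Anal. 185 (2007).
11. K. Ando, H. Kang, Y. Miyanishi, Exponential decay estimates of the eigenvalues for the Neumann–Poincaré operator on analytic boundaries in two dimensions, arXiv:1606.01483.
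12. J. A. Ball, I. Gohberg, L. Rodman, Interpolation of Rational Matrix Functions, Birkhäuser, 1990.
13. S. A. Goreinov, E. E. Tyrtyshnikov, The maximal-volume concept in approximation by low-rank matrices, Contemp. Math. 280 (2001).
14. H. Widom, Rational approximation and n-dimensional diameter, J. Approx. Theory 5 (1972).
15. H. J. Landau, Necessary density conditions for sampling and interpolation of certain entire functions, Acta Math. 117 (1967).
16. B. Simon, Weak convergence of CD kernels and applications, Duke Math. J. 146 (2009).
17. H. J. Straight, P. Schillo, On the problem of partitioning {1,…,n} into subsets having equal sums, Proc. Amer. Math. Soc. 74 (1979).
18. R. DeVore, G. Petrova, P. Wojtaszczyk, Greedy algorithms for reduced bases in Banach spaces, Constr. Approx. 37 (2013).
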